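# Glass Without Pseudorandomness: Exact Gradient Variations for ReLU Networks with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a ReLU network jumps whenever a unit changes state. Duersch, Catanach, Safonov and Wendt (2024) bound the mean square of the accumulated jumps by a linear function of distance, whose slope they call the glass density. Their theorem concerns a single input. It assumes that pre-activations are uniformly distributed, that they respond linearly to the perturbation, and that their gradients are independent with mean zero.

We remove all three assumptions for fully connected networks of fixed depth. The weights are arbitrary apart from a spectral norm bound, so they may come from training, and we average only over a small Gaussian jitter around them. The upper bound becomes an equality, with an error that does not grow with width.

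We also treat full datasets. For $n$ separated inputs and a Gaussian probe of size $\lambda$, we find the exact density and show that it has order $1/n$. Under mild nondegeneracy conditions the gradient variations have order $\lambda/n+\lambda^2$, which locates the transition from glass to Hessian curvature. A $3/2$ power law for the loss follows with its exact constant.

## 1 Introduction

We show that a gradient glass follows from the structure of a ReLU network, with no independence hypothesis on its jumps.

Let $g$ be the gradient of a loss $\mathcal L$. The *gradient variations* for a perturbation $\delta$ of a center $\mu$ are
$$v(\delta)=\mathbb E\,\big(g(\mu+\delta)-g(\mu)\big)^2,$$
where powers of vectors are elementwise. Duersch et al. (2024) fit a power law in the size of $\delta$ while training ResNet18, and observe exponents $p$ below the value 2 that a Hessian would give.

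Their explanation is their Theorem 1. For a unit $z_k=\max(y_k,0)$, write $\gamma_k=\nabla y_k$ and $b_k=\partial\mathcal L/\partial z_k$. They fix one input and assume that the $y_k$ near zero are uniform on $[-\psi,\psi]$, that each is linear in $\delta$, and that the $\gamma_k$ are independent and centered. For $|\gamma_k^T\delta|<\psi$ they conclude
$$v(\delta)\le R|\delta|,\qquad R_{ij}=\frac1{2\psi}\sum_k\gamma_{ki}^2\,b_k^2\,|\gamma_{kj}|.\tag{1}$$

Independence is what removes the cross terms between jumps. In an actual network, all the $\gamma_k$ in a layer are built from the same earlier weights and gates, and different inputs share every parameter. Cross terms far outnumber the terms retained in (1), and a glass is precisely the regime in which many units switch together. The problem is therefore to control the cross terms uniformly in the numbers of units and inputs.

**Contributions.** For arbitrary reference weights of bounded spectral norm, we derive:

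1. an equality form of (1) for each fixed direction, without its three assumptions;
2. the exact glass density of a dataset under Gaussian probes;
3. matching bounds on that density, and the scale at which the Hessian takes over; and
4. the exact mean square of the $3/2$ term in the loss.

Section 2 reviews earlier work and Section 3 states the results. Section 4 explains how to measure the density, and Section 5 summarizes. Appendix A contains the proofs.

## 2 Related Work

The closest work is Duersch et al. (2024). The glass picture, the form of the density and the $3/2$ exponent are theirs. Their theorem applies to any architecture that satisfies its assumptions, whereas ours concern a concrete class of networks.

**Random Networks.** For centered Gaussian weights and infinite width, gate correlations are given by arc-cosine kernels (Cho and Saul 2009). Balduzzi et al. (2017) relate the input gradients of shallow random networks to Brownian motion, and Li and Saad (2019) study weight perturbations of random deep networks.

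Near Gaussian initialization, Allen-Zhu, Li and Song (2019) bound the change in the gradient by the cube root of the perturbation size. Bounds of this type also appear in Cao and Gu (2019), Zhou et al. (2026), and Anand, Wang and Soljačić (2026). They are uniform over perturbations and explicit in depth, which ours are not. However, they give only an upper bound on $v$, with exponent $2/3$, and only near initialization. Gaussian initialization is the special case of our setting in which the reference weights are zero.

**Counting Boundaries.** Hanin and Rolnick (2019) use random biases and the co-area formula to measure activation boundaries in input space. Özkan and Hirsch (2026) develop conditional Kac–Rice formulas for such boundaries in Gaussian networks. For one fixed function, the principle that small-scale mean square differences recover the squared jumps is known (Poliakovsky 2018). That limit is taken before the network grows, so it sees one crossing at a time. Our contribution is an error bound that survives arbitrarily many simultaneous crossings.

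**Gaussian Tools.** Averaging around an arbitrary instance is the viewpoint of smoothed analysis (Spielman and Teng 2004). Theorem 2 is analogous to Ledoux's (1994) bound on the noise sensitivity of a set by its Gaussian surface area. Its proof starts from the covariance formula of Price (1958).

## 3 Derivations

Consider $L$ hidden layers of width $m$:
$$h_0=(x,1),\qquad y_\ell=\Theta_\ell h_{\ell-1},\qquad z_\ell=\max(y_\ell,0),\qquad h_\ell=(z_\ell/\sqrt m,\,1).$$
The output is $y_{L+1}=\Theta_{L+1}h_L$, and $\theta$ collects all entries of $\Theta_1,\dots,\Theta_{L+1}$. The last column of $\Theta_\ell$ is the bias $\beta_\ell$. For $\ell\ge2$ we also write $y_\ell=W_\ell z_{\ell-1}+\beta_\ell$. The loss is
$$\mathcal L(\theta)=\frac1n\sum_{a=1}^n\mathcal L_a\big(y_{L+1}(x_a)\big).$$

Fix a deterministic reference $\mu_0=(\Theta^0_\ell)$ and any $\psi>0$. The center is
$$\mu=\mu_0+\psi\xi,\qquad \xi\sim\mathcal N(0,I).$$
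This jitter changes each $W_\ell$ by order $\psi$ in spectral norm. Throughout, we assume for some $B\ge1$ that:

- $\|\Theta_\ell^0\|_{\rm op}\le B\sqrt m$ for every $\ell$;
- the input dimension is at most $m$, $\|x_a\|\le B$, and there are at most $B$ outputs;
- each $\mathcal L_a$ is $C^2$, with $\|\nabla^2\mathcal L_a\|_{\rm op}\le B$ everywhere and $\mathbb E\|\nabla\mathcal L_a\|^2\le B$ at $\mu$.

The last condition covers cross-entropy, and squared error with bounded mean square residuals. **All constants $C,c>0$, including those in $O(\cdot)$, depend only on $L,B,\psi$.**

Sums over $k$ run over hidden units. For a given input, define the boundary average
$$\mathbb E_k[F]=\mathbb E[\delta_{\rm D}(y_k)F],$$
which is the density of $y_k$ at zero times $\mathbb E[F\mid y_k=0]$. It takes the place of the factor $1/(2\psi)$ in (1). The norm $\|\cdot\|_1$ sums absolute values over all parameters, so the errors below control every parameter subset at once.

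**Theorem 1 (Glass in Every Direction).** *Let $n=1$, let $\delta=(\delta_\ell)$ be deterministic, and put $w_k=y_k(\mu+\delta)-y_k(\mu)$. Suppose that $\eta\le1$, that $\|\delta_\ell\|_{\rm op}\le\eta\sqrt m$ for every layer, and that $\mathbb Ew_k^4\le\eta^4$ for every hidden or output unit. Then*
$$\Big\|\,v(\delta)-\sum_k\mathbb E_k\big[\gamma_k^2\,b_k^2\,|w_k|\big]\Big\|_1\le C\eta^{3/2}.$$

The condition on $w_k$ is a moment version of the smallness condition in (1). Since $w_k=\bar\gamma_k^T\delta$, where $\bar\gamma_k$ averages $\gamma_k$ along the segment, the triangle inequality gives
$$v(\delta)\le R|\delta|+e,\qquad R_{ij}=\sum_k\mathbb E_k\big[\gamma_{ki}^2b_k^2|\bar\gamma_{kj}|\big],\qquad \|e\|_1\le C\eta^{3/2}.$$

We next want a density that depends only on the center. This requires care in choosing the probe, as an example shows. Take $L=2$, $x=0$, $\Theta_1^0=0$, and let the loss be the scalar output. At the reference, let the output copy one second-layer unit whose pre-activation is $m^{-1/2}\sum_j(z_j-\psi/\sqrt{2\pi})$, summed over the first layer. At $\mu$, this pre-activation is asymptotically centered normal. Adding $\lambda\zeta$, with $\zeta$ standard normal, raises its mean by
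$$\sqrt{m/2\pi}\,\big(\sqrt{\psi^2+\lambda^2}-\psi\big)$$
and leaves its fluctuations bounded. For every fixed $\lambda>0$, the gradient variation of its bias therefore tends to $1/2$ as $m\to\infty$.

No linear law for one-sided probes can hold uniformly in width, because they inflate the variance. We use the probe that preserves it:
$$\mu'=\mu_0+\sqrt{\psi^2-\lambda^2}\;\xi+\lambda\zeta,\qquad v(\lambda)=\mathbb E\big(g(\mu')-g(\mu)\big)^2,\tag{2}$$
where $\zeta\sim\mathcal N(0,I)$ is independent of $\xi$. This is an ordinary central difference: $\mu'-\mu$ is independent of the midpoint and has independent normal entries of standard deviation $\lambda+O(\lambda^3)$.

**Theorem 2 (Exact Glass Density of a Dataset).** *Suppose $\|x_a-x_{a'}\|\ge1/B$ for $a\ne a'$. Define*
$$\rho=\sqrt{\frac2\pi}\;\frac1{n^2}\sum_{a=1}^n\sum_k\mathbb E_k\big[\gamma_k^2\,b_k^2\,\|\gamma_k\|\big],\tag{3}$$
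*where the inner sum is evaluated for input $x_a$ and loss $\mathcal L_a$. For all $m$, $n$ and $0<\lambda\le\psi/2$,*
$$\|v(\lambda)-\lambda\rho\|_1\le C\lambda\,\varepsilon,\qquad \varepsilon=\sqrt{\lambda/n}+\lambda+e^{-cm}.$$
*For $n=1$, the term $e^{-cm}$ can be omitted.*

For a perturbation with entries $\pm\lambda$, the bound (1) charges each unit $\lambda\|\gamma_k\|_1$. The exact density charges $\sqrt{2/\pi}\,\lambda\|\gamma_k\|$. The ratio is at least of order $\sqrt m$ whenever the norms are bounded and a fixed fraction of the preceding activations exceed 1.

The next result shows that no choice of reference weights removes the glass unless the residuals become small. Let $\mathcal R=n^{-1}\sum_a\mathbb E\|\nabla\mathcal L_a\|^2$.

**Theorem 3 (Transition from Glass to Hessian).** *In the setting of Theorem 2,*
$$\frac cn\big(\mathcal R-Ce^{-cm}\big)\le\|\rho\|_1\le\frac Cn.$$
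*If $\mathcal R\ge1/B$ and $m\ge C\log(2n)$, then for $\lambda\le c/n$,*
$$p:=\log_2\frac{\|v(2\lambda)\|_1}{\|v(\lambda)\|_1}=1+O\big(\sqrt{n\lambda}+ne^{-cm}\big).$$
*If also $\mathbb E\|g(\mu)-\mathbb Eg(\mu)\|^2\ge1/B$, then for all $\lambda\le\psi/2$,*
$$c\,(\lambda/n+\lambda^2)\le\|v(\lambda)\|_1\le C\,(\lambda/n+\lambda^2).$$

Thus the linear law ends at $\lambda\asymp1/n$, whatever the width. This is also the scale at which the error in Theorem 2 reaches the size of its main term, so the range of that approximation is optimal in order.

**Theorem 4 (Exact Three-Halves Law).** *In the setting of Theorem 2, the remainder $T=\mathcal L(\mu')-\mathcal L(\mu)-\lambda g(\mu)^T\zeta$ has mean zero and*
$$\mathbb ET^2=\Big(\tfrac23\|\rho\|_1+O(\varepsilon)\Big)\lambda^3.$$

This bounds $\mathbb E|T|$ without the local floor or the diagonal approximation used in Theorem 4 of Duersch et al. Their coordinatewise calculation, for a step of size $\lambda$ in each coordinate, assigns variance $\rho_i\lambda^3/3$ to coordinate $i$. With $\rho$ equal to the measured slope, those variances sum to half the value above.

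## 4 Methods

Theorem 2 gives a bias guarantee for an estimator that uses two gradients.

> **Algorithm 1: Glass Density Sample**
>
> **Input:** reference $\mu_0$, jitter $\psi$, probe size $\lambda$.
>
> 1. Draw $\xi$ and $\zeta$, and form $\mu$ and $\mu'$ as in (2).
> 2. Evaluate both gradients on the same $n$ inputs.
> 3. Return $(g(\mu')-g(\mu))^2/\lambda$.

The bias, summed over all coordinates, is at most $C\varepsilon$. By Theorem 3, the probe must shrink with the batch size to isolate the glass, but it need not shrink with the width. Our results are theoretical, and we report no experiments.

## 5 Summary

Around any fully connected ReLU network with bounded spectral norms, gradient jumps add in mean square to leading order, across both units and inputs. This gives the exact glass density, its $1/n$ scaling, the transition to Hessian curvature, and the constant in the $3/2$ law.

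We have not optimized the dependence on depth or jitter, and we do not know whether the term $\sqrt{\lambda/n}$ in $\varepsilon$ is necessary. The proofs use a separate bias for each unit, so they do not cover convolutional layers.

## Appendix A: Proofs

**Conventions.** Here *weights* means parameters other than biases. We write $\varphi,\Phi$ for the standard normal density and distribution function. A random variable is *tame* if each of its moments is bounded in terms of $L,B,\psi$ and the order of the moment. The letter $M$ denotes a tame variable that carries no unit index and may change between lines.

We use two standard facts. A standard Gaussian $m_1\times m_2$ matrix has norm at most $\sqrt{m_1}+\sqrt{m_2}+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001). For integrable, locally Lipschitz $F$ and $2\le q<\infty$ (Pisier 1986),
$$\|F(\xi)-\mathbb EF\|_{L^q}\le C_q\|\nabla F(\xi)\|_{L^q}.\tag{4}$$

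For one input, let $D_k=\mathbf 1\{y_k>0\}$, and let $D_\ell$ be the diagonal matrix of these gates in layer $\ell$. Backpropagation reads
$$\alpha_{L+1}=\nabla\mathcal L_a,\qquad b_\ell=W_{\ell+1}^T\alpha_{\ell+1},\qquad \alpha_\ell=D_\ell b_\ell,\qquad g_\ell=\alpha_\ell h_{\ell-1}^T.$$
Let $\Gamma$ have rows $\gamma_k^T$, including the outputs. For a parameter direction $u=(u_\ell)$,
$$(\Gamma u)_\ell=W_\ell D_{\ell-1}(\Gamma u)_{\ell-1}+u_\ell h_{\ell-1},$$
with the first term absent for $\ell=1$. Hence $\|W_\ell\|_{\rm op}$, $\|h_\ell\|$ and $\|\Gamma\|_{\rm op}$ are tame. By (4), so is $\|\alpha_{L+1}\|$, and therefore so are $\|b\|$ and $\|g\|$.

Let $\xi_k$ be the jitter coordinate of the bias of unit $k$, and write
$$y_k=\psi(\xi_k-\tau_k).$$
The threshold $\tau_k$ depends only on the incoming weights and the preceding activations. Its gradient in $\xi$ is $\nabla\xi_k-\gamma_k$, so $\|\nabla\tau_k\|^2=\|\gamma_k\|^2-1$.

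The subnetwork whose output and loss are both $y_k$ satisfies our assumptions at a smaller depth. Bounds proved for $g$ therefore also apply to each $\gamma_k$.

The first lemma prevents the backward signal from concentrating on units where a rare event occurs.

**Lemma 1.** *For one input and every $2\le q<\infty$, we have $\sum_k\|b_k\|_{L^q}^2\le C_q$. Consequently, for tame $X_k$ and arbitrary $Y_k$,*
$$\sum_k\mathbb E\big[b_k^2|X_kY_k|\big]\le C\max_k\|Y_k\|_{L^{4/3}}.\tag{5}$$

*Proof.* We replace the gates by the continuous variables
$$\chi_k=2\min\{1,\Phi(\xi_k)/\Phi(\tau_k)\}-1\in[-1,1].$$
Condition on the weights and all activations $z$. This determines every $\tau_k$. The $\xi_k$ of inactive units are then independent normals truncated to $(-\infty,\tau_k)$, because they affect nothing downstream. Thus the $\chi_k$ are conditionally independent, equal to 1 on active units and uniform on $[-1,1]$ on inactive ones. Their conditional means are $D_k$.

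For a unit $i$ in layer $t$ and a unit $k$ in layer $\ell<t$, let $J_{ik}$ be the corresponding entry of
$$W_t\,\mathrm{diag}(\chi_{t-1})\,W_{t-1}\cdots\mathrm{diag}(\chi_{\ell+1})\,W_{\ell+1}.$$
Each monomial contains distinct gates, so the conditional mean of $J_{ik}$ is $\partial y_i/\partial z_k$. The signal $b_k$ combines at most $B$ such derivatives with tame coefficients. By Jensen's and Hölder's inequalities, it suffices to show $\sum_k\|J_{ik}\|_{L^q}^2\le C_q$ for all $i$ and $q$, with $k$ ranging over layer $\ell$. We induct on $t-\ell$.

The means satisfy $\sum_k(\mathbb EJ_{ik})^2\le C$, since the matrix product has tame norm. For the fluctuations we differentiate in $\xi$. The explicit factors $W$ contribute a gradient of norm at most $M/\sqrt m$. The gates contribute $\sum_jJ_{ij}J_{jk}\nabla\chi_j$, summed over units in the intermediate layers.

The function $\varphi/\Phi$ is decreasing and satisfies $\varphi(u)/\Phi(u)\le1+|u|$. Both partial derivatives of $\chi_j$ in $(\xi_j,\tau_j)$ are therefore at most $2(1+|\xi_j|)$ in absolute value. Since $\|\Gamma\|_{\rm op}\le M$,
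$$\|\nabla J_{ik}\|^2\le\frac Mm+M\sum_j(1+|\xi_j|)^2J_{ij}^2J_{jk}^2.$$
Now (4) and Hölder's inequality give
$$\|J_{ik}-\mathbb EJ_{ik}\|_{L^q}^2\le\frac{C_q}m+C_q\sum_j\|J_{ij}\|_{L^{4q}}^2\|J_{jk}\|_{L^{4q}}^2.$$
The sum is empty when $t-\ell=1$. Otherwise, sum over $k$ and then over $j$, using the induction hypothesis twice. Finally, (5) follows from $\|b_k^2X_k\|_{L^4}\le C\|b_k\|_{L^{16}}^2$. ∎

**Lemma 2.** *Let $F$ and its weak gradient be square integrable under the Gaussian measure. For $0\le s<1$, put $r=\sqrt{1-s^2}$, $\xi'=r\xi+s\zeta$, and $V(s)=\mathbb E\|\nabla F(\xi')-\nabla F(\xi)\|^2$. Then*
$$\mathbb E\big(F(\xi')-F(\xi)-s\nabla F(\xi)^T\zeta\big)^2=(1-r)^2\,\mathbb E\|\nabla F\|^2+s^2V(s)-\int_0^s\frac{uV(u)}{\sqrt{1-u^2}}\,du.$$

*Proof.* Both sides are diagonal in the Hermite expansion. For a component of degree $d\ge1$ and unit norm, $\mathbb E\|\nabla F\|^2=d$ and $V(s)=2d(1-r^{d-1})$. Integration by parts in $\zeta$ gives $\mathbb E[F(\xi')\nabla F(\xi)^T\zeta]=sdr^{d-1}$. Both sides then equal $2-2r^d+s^2d-2s^2dr^{d-1}$. ∎

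### Proof of Theorem 1

Primes denote values at $\mu+\delta$, where the norms of $W_\ell'$, $h_\ell'$ and $\Gamma'$ remain tame. Subtracting the backward recursions gives
$$\alpha_\ell'-\alpha_\ell=D_\ell'W_{\ell+1}'^T(\alpha_{\ell+1}'-\alpha_{\ell+1})+(D_\ell'-D_\ell)b_\ell+D_\ell'(W_{\ell+1}'-W_{\ell+1})^T\alpha_{\ell+1}.$$
Also $\|h_\ell'-h_\ell\|\le M\eta$ and $\|\alpha_{L+1}'-\alpha_{L+1}\|\le B\|w_{L+1}\|$. Unrolling the recursion yields
$$g'-g=\sum_k(1-2D_k)I_k\,b_k\gamma_k'+N,\qquad I_k=|D_k'-D_k|,\qquad \mathbb E\|N\|^2\le C\eta^2.\tag{6}$$

Condition on the weights. The map from the biases to all pre-activations $y$, including the outputs, is a triangular, volume-preserving bijection. Let $f(y)$ be the resulting continuous density. In these coordinates, $b_k$ depends only on later gates and the outputs, while $\gamma_k,\gamma_k',w_k$ depend only on earlier layers.

Increasing $y_k$ alone moves the biases along $e_k-D_kW_{\cdot k}$, where $W_{\cdot k}$ holds the outgoing weights of unit $k$. For each value of $D_k$, this direction is determined by the weights and has tame norm. Differentiating the Gaussian density therefore gives a tame $S_k$ with
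$$|\partial_kf|+|\partial_k^2f|\le S_kf$$
on both half-lines of $y_k$. On either half-line,
$$\sup f\le\int S_kf\,dy_k,\qquad \sup|\partial_kf|\le\int S_kf\,dy_k.\tag{7}$$

Order the units by layer. Let $\mathcal F_k$ be generated by the weights, *all* unprimed gates, the unprimed outputs, and the $y_j$ with $j<k$. Then $(1-2D_k)b_k\gamma_k'$ is $\mathcal F_k$-measurable, and $I_k$ is $\mathcal F_{k+1}$-measurable.

Unit $k$ switches exactly when $y_k$ lies in an interval of length $|w_k|$ with one endpoint at zero. By (7),
$$\kappa_k:=\mathbb E[I_k\mid\mathcal F_k]\le|w_k|\,\mathbb E[S_k\mid\mathcal F_k].$$
Split the sum in (6) as $Z+A$ by writing $I_k=(I_k-\kappa_k)+\kappa_k$. From $\|\Gamma'\|_{\rm op}\le M$ and (5),
$$\mathbb E\|A\|^2\le\sum_k\mathbb E[Mb_k^2\kappa_k^2]\le C\eta^2.$$
The terms of $Z$ are martingale differences, so, elementwise,
$$\mathbb EZ^2=\sum_k\mathbb E\big[\gamma_k'^2b_k^2(I_k-\kappa_k^2)\big].$$
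In particular $\mathbb E\|Z\|^2\le C\eta$. Cauchy–Schwarz now gives $\|v-\mathbb EZ^2\|_1\le C\eta^{3/2}$ and $\mathbb E\|g'-g\|^2\le C\eta$. Applied to subnetworks, the last bound gives $\mathbb E\|\gamma_k'-\gamma_k\|^2\le C\eta$.

For $F\ge0$ not depending on $y_k$, (7) also gives
$$\big|\mathbb E[FI_k]-\mathbb E_k[F|w_k|]\big|\le\mathbb E[S_kFw_k^2],\qquad \mathbb E_k[F]\le\mathbb E[S_kF].$$
By the first inequality and (5), $\mathbb EZ^2$ is within $C\eta^2$ of $\sum_k\mathbb E_k[\gamma_k'^2b_k^2|w_k|]$ in $\|\cdot\|_1$. By the second inequality and (5), replacing $\gamma_k'$ with $\gamma_k$ costs at most
$$\sum_k\mathbb E\big[MS_kb_k^2|w_k|\,\|\gamma_k'-\gamma_k\|\big]\le C\eta^{3/2}.\qquad∎$$

### Proof of Theorem 2

Put $s=\lambda/\psi$ and $r=\sqrt{1-s^2}$. Let $P$ project onto any subset of the parameters, and let $v_P,\rho_P$ be the corresponding sums. It suffices to bound $|v_P-\lambda\rho_P|$ uniformly in $P$.

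**Step 1: A covariance formula.** For one input, $g$ is piecewise $C^1$ and jumps by $b_k\gamma_k$ across $\{y_k=0\}$. Two such boundaries meet in codimension two, as the coordinates in the previous proof show. The distributional Hessian is therefore
$$H=H_0+H_1,\qquad H_1=\sum_kb_k\gamma_k\gamma_k^T\,\delta_{\rm D}(y_k),$$
where $H_0$ is the Hessian with the gates frozen. Explicitly,
$$u^TH_0u=(\Gamma u)_{L+1}^T\nabla^2\mathcal L_a\,(\Gamma u)_{L+1}+\frac2{\sqrt m}\sum_{\ell\ge2}\alpha_\ell^Tu_\ell\big(D_{\ell-1}(\Gamma u)_{\ell-1},\,0\big).$$
The first form has rank at most $B$ and norm at most $M$. Each remaining form has rank at most $2m$ and norm at most $M/\sqrt m$. Hence $\|H_0\|_F\le M$. For a dataset, $H_0$ and $H_1$ are the averages of these expressions.

Let $f_r$ be the joint density of $(\mu,\mu')$. For matrix-valued measures, define
$$\langle G,G'\rangle=\iint f_r(\theta,\theta')\operatorname{tr}\big(G(d\theta)^TP\,G'(d\theta')\big).$$
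This form is positive semidefinite, because $\mu,\mu'$ can be generated as conditionally independent copies given a shared Gaussian vector.

We have $\partial_rf_r=\psi^2\sum_i\partial_{\theta_i}\partial_{\theta_i'}f_r$. Integration by parts, justified by polynomial growth, gives Price's formula
$$\frac{dv_P}{d\lambda}=\frac{2\lambda}r\langle H,H\rangle.\tag{8}$$
The Frobenius bound gives $\langle H_0,H_0\rangle\le C$.

For a pair of inputs, let unprimed quantities refer to the pass $(\mu,x_a)$ and primed ones to $(\mu',x_{a'})$. Set
$$K_{jk}^P=\gamma_j^TP\gamma_k',\qquad \mathbb E_{jk}[F]=\mathbb E[\delta_{\rm D}(y_j)\delta_{\rm D}(y_k')F].$$
Then
$$\langle H_1,H_1\rangle=\frac1{n^2}\sum_{a,a'}\sum_{j,k}\mathbb E_{jk}\big[b_jb_k'K_{jk}^IK_{jk}^P\big].\tag{9}$$

**Step 2: Distinct units.** We show that, for any two inputs, the terms with $j\ne k$ sum to $O(1)$. It suffices to bound $\sum_{j\ne k}\mathbb E_{jk}[F]$ for $F=|b_jb_k'|(K_{jk}^P)^2$ and every $P$, including $I$.

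Condition on the weights of both passes and use $(y,y')$ as coordinates, with density $f$. In this step, let $\partial_j=\partial/\partial y_j+\partial/\partial y_j'$.

Start at a point with $y_j=y_k'=0$. Slide $(y_j,y_j')$ in the direction $\operatorname{sign}(y_j')(1,1)$, and slide $(y_k,y_k')$ in the direction $\operatorname{sign}(y_k)(1,1)$. No nonzero pre-activation changes sign, and $F$ involves neither $D_j$ nor $D_k'$. Thus $Ff$ is smooth along both motions.

The map from the starting point and the two sliding times is one-to-one and preserves volume. Its image lies in $U=\{D_j=D_j',\ D_k=D_k'\}$. Applying the fundamental theorem of calculus twice gives
$$\int_{y_j=y_k'=0}Ff\le\int_U|\partial_j\partial_k(Ff)|.\tag{10}$$

On $U$, the derivative $\partial_j$ moves the two bias vectors along
$$\nu=e_j-D_jW_{\cdot j},\qquad \nu'=e_j-D_jW_{\cdot j}'.$$
In the independent coordinates $(\xi,\zeta)$, its velocity is $(\nu/\psi,\,(\nu'-r\nu)/\lambda)$. This velocity has tame norm, because the same gate appears in $\nu$ and $\nu'$, $1-r\le s^2$, and $\|W_\ell'-rW_\ell\|_{\rm op}\le M\lambda$. For each value of $D_j$ it is determined by the weights. Hence there are tame $S_j\ge1$ such that, on $U$,
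$$|\partial_jf|\le S_jf,\qquad |\partial_kf|\le S_kf,\qquad |\partial_j\partial_kf|\le S_jS_kf.$$

Along the motions, $b_j$ and $b_k'$ are constant. The vectors $\gamma_j,\gamma_k'$ change only through $h,h'$, so they are affine with speed at most $M/\sqrt m$. Thus $(K_{jk}^P)^2$, its first derivatives and its mixed derivative are all bounded by $MQ_{jk}$, where
$$Q_{jk}=(K_{jk}^P)^2+1/m.$$
Every row and column of $Q$ sums to at most $\|\Gamma\|_{\rm op}^2\|\Gamma'\|_{\rm op}^2+L\le M$. By (10) and (5),
$$\sum_{j\ne k}\mathbb E_{jk}[F]\le\mathbb E\Big[M\sum_{j,k}S_j|b_j|\,Q_{jk}\,S_k|b_k'|\Big]\le\mathbb E\Big[M\sum_kS_k^2(b_k^2+b_k'^2)\Big]\le C.$$

**Step 3: The same unit and the same input.** We first record a formula valid for any two inputs. Suppose $F$ does not vary with $(\xi_k,\zeta_k)$ while unit $k$ is inactive in both passes, and call that value $F^\circ$. With $\sigma_k=(\tau_k'-r\tau_k)/s$, integration over $(\xi_k,\zeta_k)$ gives
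$$\lambda\psi\,\mathbb E_{kk}[F]=\mathbb E\big[\varphi(\tau_k)\varphi(\sigma_k)F^\circ\big].\tag{11}$$
On $\{\xi_k<\tau_k,\ \zeta_k<\sigma_k\}$ both copies are inactive. Since $\varphi(t)=-\int_{-\infty}^tu\varphi(u)\,du$, it follows that
$$\lambda\psi\,|\mathbb E_{kk}[F]|\le\mathbb E|\xi_k\zeta_kF|.\tag{12}$$

Now consider a single input. By (12) and (5), the terms of (9) with $j=k$ sum to $O(1/\lambda)$. Step 2 and Cauchy–Schwarz then bound (8) by $C$. As $v(\lambda)\to0$ when $\lambda\to0$, we obtain
$$\mathbb E\|g'-g\|^2\le C\lambda,\qquad \mathbb E\|\gamma_k'-\gamma_k\|^2\le C\lambda.\tag{13}$$
Since $\alpha_\ell$ is the bias part of $g_\ell$, we also have $\|b'-b\|\le M(\|g'-g\|+\lambda)$.

Put $F_k=b_k^2\|\gamma_k\|^2\|P\gamma_k\|^2$. In $\lambda\sum_k\mathbb E_{kk}[b_kb_k'K_{kk}^IK_{kk}^P]$, replace each integrand by $F_k$. By (12), the error is at most
$$\sum_k\mathbb E\Big[M|\xi_k\zeta_k|\big(|b_k||b_k'-b_k|+b_k^2\|\gamma_k'-\gamma_k\|\big)\Big]\le C\sqrt\lambda,$$
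where we used Cauchy–Schwarz, (5) and (13).

Next write
$$\sigma_k=\nabla\tau_k^T\zeta+\omega_k+\frac{1-r}s\,\tau_k,\qquad \omega_k=\frac{\tau_k'-\tau_k}s-\nabla\tau_k^T\zeta.$$
Lemma 2 and (13) give $\mathbb E\omega_k^2\le C\lambda$, and $\omega_k$ does not depend on $\xi_k$. Expressing $\varphi$ and $\varphi'$ as integrals of their derivatives shows
$$(1+|t|)\varphi(t)\le C\int_{-\infty}^t(1+u^2)\varphi(u)\,du.$$
Since $\varphi$ is Lipschitz, replacing $\sigma_k$ by $\nabla\tau_k^T\zeta$ in (11) therefore costs in total at most
$$C\sum_k\mathbb E\big[(1+\xi_k^2)F_k(|\omega_k|+s)\big]\le C\sqrt\lambda.$$
Finally, $\mathbb E_\zeta\,\varphi(\nabla\tau_k^T\zeta)=(2\pi)^{-1/2}\|\gamma_k\|^{-1}$. We have proved
$$2\lambda\sum_k\mathbb E_{kk}\big[b_kb_k'K_{kk}^IK_{kk}^P\big]=\sqrt{\frac2\pi}\sum_k\mathbb E_k\big[b_k^2\|P\gamma_k\|^2\|\gamma_k\|\big]+O(\sqrt\lambda).\tag{14}$$
The left side is $O(1)$, so this also shows $\rho_P\le C/n$.

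**Step 4: The same unit and distinct inputs.** Let $\mathcal E_\ell$ be the event that $\|\Theta_t\|_{\rm op},\|\Theta_t'\|_{\rm op}\le C\sqrt m$ for all $t<\ell$ and that $\|h_{\ell-1}-h_{\ell-1}'\|\ge c_\ell$. We claim that suitable constants $c_\ell>0$ give $\mathbb P(\mathcal E_\ell^c)\le Ce^{-cm}$. The case $\ell=1$ is the separation assumption.

Condition on the layers before $\ell$, within $\mathcal E_\ell$. The vectors $h_{\ell-1},h_{\ell-1}'$ are bounded, separated, and have last coordinate 1. Their Gram matrix $G$ thus satisfies $cI\preceq G\preceq CI$. The pairs $(y_k,y_k')$ in layer $\ell$ are independent Gaussians with covariance
$$\psi^2\big(rG+(1-r)\operatorname{diag}G\big),$$
which obeys bounds of the same form.

Their squared means sum to at most $Cm$, so at least half of the means are bounded by a constant. Each of these pairs has probability at least $c$ of satisfying $y_k<0$ and $y_k'>1$. By Hoeffding's inequality, at least $cm$ pairs do so, except with probability $e^{-cm}$. Together with the Gaussian norm bound, this proves the claim by induction.

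Let $F=|b_kb_k'|\,\|\gamma_k\|^2\|\gamma_k'\|^2$ for $k$ in layer $\ell$. By (12) and (5), the event $\mathcal E_\ell^c$ contributes at most $Ce^{-cm}/\lambda$ to $\sum_k\mathbb E_{kk}[F]$.

On $\mathcal E_\ell$, condition again on the earlier layers, and let $f_k$ be the density of $(y_k,y_k')$. If $\theta_k$ is the incoming row of unit $k$, then $\|\gamma_k\|\le C(1+\|\theta_k\|/\sqrt m)$, and likewise with primes. Conditioning the two Gaussian rows on $y_k=y_k'=0$ reduces their covariance and shifts their means by at most $C\sqrt m$. The conditional mean of $\|\gamma_k\|^2\|\gamma_k'\|^2$ is therefore at most $C$.

The values $b_k^\circ,b_k'^\circ$ do not depend on these rows. Moreover,
$$f_k(0,0)=\int_{(-\infty,0)^2}\partial_1\partial_2f_k.$$
On this quadrant, $b_k=b_k^\circ$ and $b_k'=b_k'^\circ$. The ratio $|\partial_1\partial_2f_k|/f_k$ has bounded conditional moments, since the covariance is bounded below. Thus $\mathcal E_\ell$ contributes at most $C\|b_k\|_{L^4}\|b_k'\|_{L^4}$ to $\mathbb E_{kk}[F]$. Lemma 1 gives
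$$\sum_k\mathbb E_{kk}[F]\le C\big(1+e^{-cm}/\lambda\big).\tag{15}$$

**Step 5: Assembly.** Substituting Step 2, (14) and (15) into (9) yields
$$2\lambda\langle H_1,H_1\rangle=\rho_P+O\big(\sqrt\lambda/n+\lambda+e^{-cm}\big).$$
By Cauchy–Schwarz,
$$\lambda|\langle H_0,H_1\rangle|\le C\sqrt{\lambda\,(1/n+\lambda+e^{-cm})}\le C\varepsilon.$$
Since $1/r=1+O(\lambda^2)$, equation (8) becomes $dv_P/d\lambda=\rho_P+O(\varepsilon)$. Integrating from zero proves the theorem. When $n=1$, Step 4 is absent, and so is the term $e^{-cm}$. ∎

### Proof of Theorem 3

The upper bound on $\|\rho\|_1$ was obtained after (14). For the lower bound, fix an input, use $\|\gamma_k\|\ge1$, and keep only the units of layer $L$.

With $z_k=0$, neither $\tau_k$ nor $\alpha_{L+1}^\circ$ depends on the outgoing column $W_{\cdot k}$, whose covariance is $\psi^2I/m$. Since $b_k^\circ=W_{\cdot k}^T\alpha_{L+1}^\circ$,
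$$\mathbb E_k[b_k^2]\ge\frac\psi m\,\mathbb E\big[\varphi(\tau_k)\|\alpha_{L+1}^\circ\|^2\big]\ge\frac\psi m\,\mathbb E\big[\varphi(\tau_k)\mathbf 1\{y_k<0\}\|\alpha_{L+1}\|^2\big].$$

Given earlier layers with bounded norms, the pairs $(\tau_k,\xi_k)$ are independent across units. The $\tau_k$ have bounded variances, and at least half have bounded means. By Hoeffding's inequality, at least $cm$ units satisfy $|\tau_k|\le C$ and $\xi_k<\tau_k$, except with probability $Ce^{-cm}$. As $\|\alpha_{L+1}\|$ is tame,
$$\sum_k\mathbb E_k[b_k^2]\ge c\big(\mathbb E\|\alpha_{L+1}\|^2-Ce^{-cm}\big).$$
Summing over inputs proves the first claim.

If $\mathcal R\ge1/B$ and $m\ge C\log(2n)$, Theorem 2 now gives $\|v(\lambda)\|_1=\lambda\|\rho\|_1(1+O(n\varepsilon))$. This proves the formula for $p$, the final upper bound, and the final lower bound for $\lambda\le c/n$. For larger $\lambda$, the Hermite expansion of $g$ gives
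$$\|v(\lambda)\|_1\ge2(1-r)\,\mathbb E\|g-\mathbb Eg\|^2\ge c\lambda^2,$$
and in this range $\lambda/n\le C\lambda^2$. ∎

### Proof of Theorem 4

The points $\mu$ and $\mu'$ have the same law, and $\zeta$ is independent of $\mu$, so $\mathbb ET=0$. Apply Lemma 2 to $F(\xi)=\mathcal L(\mu_0+\psi\xi)$, for which $V(s)=\psi^2\|v(\psi s)\|_1$:
$$\mathbb ET^2=\lambda^2\|v(\lambda)\|_1-\int_0^\lambda\frac{u\,\|v(u)\|_1}{\sqrt{1-u^2/\psi^2}}\,du+O(\lambda^4).$$
By Theorem 2, this equals $(1-\tfrac13)\|\rho\|_1\lambda^3+O(\lambda^3\varepsilon)$. ∎
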